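\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath}
\newcommand{\bbb}{\noindent\textbf}

\begin{document}

\title{Counting Crowded Buckets: A Short Proof of the HotSketch Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The embedding compression framework CAFE finds its important features with HotSketch, an array of small Space-Saving summaries. Its main theorem bounds from below the probability that HotSketch holds a hot feature of a Zipfian stream. The published proof uses two integral estimates, a limit in the number of features, and a conditional Markov bound. We prove the same bound by counting. We hash the light features first, count the buckets they crowd, and only then place the hot feature. The proof holds for every finite number of features and every real value of the theorem's free parameter. Like the published proof, it uses at least six buckets, and we show that the bound is false with fewer. We also include a short derivation of CAFE's convergence bound.
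\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}

CAFE, due to Zhang et al.~\cite{cafe}, compresses a recommendation model by reserving private embeddings for the features with the largest importance scores. It tracks these features in HotSketch, a table of $w$ buckets with $c$ slots each. The design relies on hot features being present in the table.

The main guarantee is Theorem~3.3 of~\cite{cafe}. Suppose the score vector $a$ is Zipfian with parameter $z>1$, and the number $n$ of features tends to infinity. Then a feature of score larger than $\gamma\lVert a\rVert_1$ is held with probability
\begin{equation}\label{eq:main}
\Pr>\sup_{\eta>0}F(\eta),\qquad
F(\eta)=3^{-\eta}\left(1-\frac{\eta}{(c-1)\gamma(\eta w)^z}\right).
\end{equation}
This paper gives a simpler proof of~\eqref{eq:main}.

\subsection{Limitations of Prior Art}

The only earlier proof of~\eqref{eq:main} that we know is the one in~\cite{cafe}. It follows a standard pattern~\cite{ccf,cm}: condition on avoiding the $\eta w$ hottest features, compute the expected load from the rest, apply Markov's inequality, and remove the conditioning. Its estimate of the load has two drawbacks.

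\bbb{Integrals and a limit.}
The tail of the Zipf sum and the whole sum are each compared with an integral. The second comparison is $\sum_{j\le n}j^{-z}\ge 1/(z-1)$, which needs $n$ to be large. At $z=1.05$, the value fitted to the Criteo dataset in~\cite{cafe}, the left side is at most $21-20n^{-1/20}$. The comparison therefore fails for all $n<20^{20}$.

\bbb{Rounding.}
The argument treats $\eta w$ as an integer, while the supremum is over real $\eta$. Rounding up weakens its collision estimate, and rounding down weakens its load estimate.

\subsection{Our Proposed Method}

We keep the classical division into heavy and light features, and replace the analysis by two counts.
\textbf{(a) Compare the tail with the whole stream.}
The map $j\mapsto\lfloor j/m\rfloor$ is at most $m$-to-one and multiplies scores by at least $m^z$. So the features of rank $m$ and beyond carry at most an $m^{1-z}$ fraction of the score. Neither sum has to be estimated. Since this tail includes rank $m$ itself, the rounding problem disappears too.
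\textbf{(b) Place the hot feature after the tail.}
A tail of small total score can crowd only a few buckets, however it is hashed. The hot feature is held if it misses these buckets and the heavy features then miss it.

\subsection{Main Contribution}

\begin{itemize}
\item We prove~\eqref{eq:main} from the insertion rule, with the same constants and for every $n$ (Theorem~\ref{thm:main}). Section~\ref{sec:accuracy} contains the entire proof.
\item We show that the condition $w\ge6$ is necessary (Proposition~\ref{prop:six}). In~\cite{cafe} it appears in the proof of Lemma~3.2 but not in the theorem's statement.
\item For completeness, we derive the convergence bound of~\cite{cafe}, restoring a square that is missing from its variance assumption (Section~\ref{sec:conv}).
\end{itemize}

\section{Preliminary}

\subsection{Data Streams}

A stream is a fixed finite sequence of arrivals $(j,s)$, where $j\in\{1,\dots,n\}$ is a feature and $s\ge0$ is a score. We write $a_j$ for the total score of feature $j$ and $\lVert a\rVert_1=\sum_j a_j$. The stream is \emph{Zipfian with parameter $z$} if $a_j=a_1j^{-z}$ with $a_1>0$. The order of arrivals is arbitrary.

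\subsection{The HotSketch Algorithm}

\bbb{Data structure:}
There are $w$ buckets of $c\ge2$ slots. A slot has a feature name and a counter, and starts empty with counter $0$. Feature $j$ belongs to bucket $h(j)$. As in the analysis of~\cite{cafe}, the values $h(j)$ are independent and uniform, and counters do not decay.

\bbb{Insertion:}
An arrival $(j,s)$ selects the slot named $j$ in bucket $h(j)$. If there is none, it selects a slot of that bucket with the smallest counter, preferring an empty one, and renames it $j$. It then adds $s$ to the selected counter. A feature is \emph{held} when a slot bears its name. All probabilities of being held refer to the end of the stream.

\section{Theoretical Analysis}

\subsection{Accuracy of HotSketch}\label{sec:accuracy}

We start with the standard property of Space-Saving~\cite{ss}. It is used without proof in~\cite{cafe}, and we prove it to be self-contained.

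\begin{lemma}\label{lem:ss}
If feature $i$ is not held at the end, the other features in its bucket have total score at least $(c-1)a_i$.
\end{lemma}

\begin{proof}
Let $v$ be the counter of $i$ while $i$ is held, and the smallest counter in its bucket otherwise. An arrival $(i,s)$ raises $v$ by $s$. No other arrival lowers $v$, since counters never fall and $i$ is evicted only from a smallest one. Thus $v\ge a_i$ at the end. If $i$ is not held, all $c$ counters are at least $a_i$. Their sum is the total score hashed to the bucket, of which $i$ supplies $a_i$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a Zipfian stream with parameter $z>1$ on any number $n$ of features. Let $\gamma>0$ and $a_i>\gamma\lVert a\rVert_1$. For every integer $m\ge1$,
\begin{equation}\label{eq:count}
\Pr(i\text{ is held})\ge
\left(1-\frac1w\right)^{m-1}\left(1-\frac{m^{1-z}}{(c-1)\gamma w}\right).
\end{equation}
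If $w\ge6$, then~\eqref{eq:main} holds, both for every $n$ and as $n\to\infty$.
\end{theorem}

\begin{proof}
Scale the scores so that $\lVert a\rVert_1=1$. Since $\lfloor j/m\rfloor$ takes each value at most $m$ times,
\begin{equation}\label{eq:tail}
\sum_{j=m}^n a_j\le m^{-z}\sum_{j=m}^n a_{\lfloor j/m\rfloor}\le m^{1-z}.
\end{equation}
Reveal the hash values in the following order.
\begin{enumerate}
\item Hash the features $j\ge m$ other than $i$. Call a bucket \emph{crowded} if they give it total score at least $(c-1)\gamma$. By~\eqref{eq:tail}, at most $m^{1-z}/((c-1)\gamma)$ buckets are crowded.
\item Hash $i$. It misses the crowded buckets with probability at least $1-m^{1-z}/((c-1)\gamma w)$.
\item Hash the at most $m-1$ remaining features. They all miss the bucket of $i$ with probability at least $(1-1/w)^{m-1}$.
\end{enumerate}
Each bound holds whatever happened earlier. If steps 2 and 3 succeed, Lemma~\ref{lem:ss} shows that $i$ is held. This proves~\eqref{eq:count}.

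It remains to choose $m$. The continuous function $F$ is negative near $0$ and tends to $0$ from above at infinity, so it has a positive maximum at some $\eta$. Take $m=\lceil\eta w\rceil$, so that $m-1<\eta w\le m$. For $w\ge6$, Bernoulli's inequality gives $(1-1/w)^w\ge(5/6)^6>1/3$. Hence
\[
\left(1-\frac1w\right)^{m-1}>3^{-\eta}
\qquad\text{and}\qquad
\frac{m^{1-z}}{w}\le\frac{\eta}{(\eta w)^z}.
\]
So the right side of~\eqref{eq:count}, which does not depend on $n$, exceeds $F(\eta)=\sup F$.
\end{proof}

The same count gives the distribution-free bound, Theorem~3.1 of~\cite{cafe}.

\begin{corollary}
For any stream, any $w\ge1$ and any $\gamma>0$, a feature with $a_i>\gamma\lVert a\rVert_1$ is held with probability greater than $1-\frac{1-\gamma}{(c-1)\gamma w}$.
\end{corollary}

\begin{proof}
Run steps 1 and 2 with $m=1$. After scaling, the features hashed in step 1 have total score $1-a_i<1-\gamma$.
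\end{proof}

\bbb{Discussion:}
Table~\ref{tab:compare} compares the two proofs. Step 1 is the pigeonhole form of Markov's inequality. Because it is deterministic, \eqref{eq:count} remains true if an adversary fixes the hash values of step 1 in advance. The Zipf law enters only through $a_j\le m^{-z}a_{\lfloor j/m\rfloor}$, so the theorem also holds whenever $j^za_j$ is non-increasing. Corollaries~3.4 and~3.5 of~\cite{cafe} concern the formula $F$ and carry over unchanged.

\begin{table}[ht]
\small
\caption{Ingredients of the two proofs of~\eqref{eq:main}.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Proof in~\cite{cafe}} & \textbf{This paper}\\
\midrule
Tail score & two integrals and $n\to\infty$ & the single line~\eqref{eq:tail}\\
Light collisions & expected load, conditional Markov bound & a count of buckets\\
Combining events & splitting the failure event, complementing & one product\\
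Non-integer $\eta w$ & not treated & $m=\lceil\eta w\rceil$\\
Space-Saving property & quoted & proved\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Necessity of Six Buckets}

We next check that assuming $w\ge6$ loses nothing. This subsection is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:six}
For every $w\le5$ and $c\ge2$, there are $z$, $\gamma$ and $i$ for which~\eqref{eq:main} fails on some Zipfian stream for every $n\ge i$, and also as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $i>c$. Each feature arrives once with its whole score, first $i$ and then the others in order of rank. If $c$ of the features $1,\dots,i-1$ enter the bucket of $i$, the first $c-1$ fill it with larger counters and the next evicts $i$ for good. So $i$ is held only if some $i-c$ of these features miss its bucket, which gives
\[
\Pr(i\text{ is held})\le\binom{i-1}{c-1}\left(1-\frac1w\right)^{i-c}.
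\]
For $w=1,\dots,5$, direct evaluation gives $(1-1/w)^w<1/3$. We can therefore fix $i$ so large that this bound is less than $\frac12\,3^{-(i+1)/w}$.

For $z\ge2$ we have $\lVert a\rVert_1<2a_1$, so $\gamma=i^{-z}/2$ satisfies $a_i>\gamma\lVert a\rVert_1$. For large $z$,
\[
F\left(\frac{i+1}{w}\right)
=3^{-(i+1)/w}\left(1-\frac{2(i+1)}{(c-1)w}\Big(\frac{i}{i+1}\Big)^z\right)
\ge\frac12\,3^{-(i+1)/w}.
\]
None of these choices depends on $n$.
\end{proof}

\subsection{Convergence under Gradient Deviation}\label{sec:conv}

The remaining theorem of~\cite{cafe}, its Theorem~3.6, is independent of the sketch. We derive it by the usual descent argument~\cite{gl,as}. Its original proof is in a supplement that we have not seen, so we make no comparison with that proof.

Let $f=\frac1N\sum_{j=1}^N f_j$ and $g_t=\nabla f_{j_t}(\theta_t)$, where $j_t$ is uniform and independent of the past. The update is $\theta_{t+1}=\theta_t-\alpha\widetilde g_t$, with deviation $\epsilon_t=\|\widetilde g_t-g_t\|$.

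\bbb{Assumptions.}
The gradient $\nabla f$ is $L$-Lipschitz. At every point, $\|\nabla f\|\le\sigma_0$, $\mathbb E_j\|\nabla f_j-\nabla f\|^2\le\sigma^2$, and $f\ge f^*$.

\begin{theorem}
If $0<\alpha<1/L$ and $\overline\theta_T$ is drawn uniformly from $\theta_0,\dots,\theta_{T-1}$, then
\[
\mathbb E\|\nabla f(\overline\theta_T)\|^2\le
\frac{f(\theta_0)-f^*}{T\alpha(1-\alpha L)}
+\frac{\alpha(2L\sigma^2+\sigma_0^2)}{2(1-\alpha L)}
+\frac{(1+\alpha^2L)\sum_{t=0}^{T-1}\mathbb E\epsilon_t^2}{2T\alpha(1-\alpha L)}.
\]
\end{theorem}

\begin{proof}
We may assume that the right side is finite. Put $\beta=\alpha L$. If $\alpha\beta>1$, then $\alpha>1/\beta\ge4(1-\beta)$, so the middle term is at least $\sigma_0^2$ and we are done. Otherwise $\beta^2=\alpha\beta L\le L$.

Write $u=\nabla f(\theta_t)$, $g=g_t$ and $e=\widetilde g_t-g_t$. Smoothness, together with $\alpha\langle\beta g-u,e\rangle\le\frac{\alpha^2}{2}\|\beta g-u\|^2+\frac12\|e\|^2$, gives
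\begin{align*}
f(\theta_{t+1})-f(\theta_t)
&\le-\alpha\langle u,g+e\rangle+\tfrac{\alpha\beta}{2}\|g+e\|^2\\
&\le-\alpha\langle u,g\rangle+\tfrac{\alpha\beta}{2}\|g\|^2
+\tfrac{\alpha^2}{2}\|\beta g-u\|^2+\tfrac{1+\alpha\beta}{2}\epsilon_t^2.
\end{align*}
Given the past, we have $\mathbb Eg=u$, $\mathbb E\|g\|^2\le\|u\|^2+\sigma^2$, and
$\mathbb E\|\beta g-u\|^2\le(1-\beta)^2\|u\|^2+\beta^2\sigma^2\le\sigma_0^2+L\sigma^2$. Since $1-\beta\le1-\beta/2$, it follows that
\[
\alpha(1-\beta)\,\mathbb E\|u\|^2\le
\mathbb E[f(\theta_t)-f(\theta_{t+1})]
+\tfrac{\alpha^2}{2}(2L\sigma^2+\sigma_0^2)
+\tfrac{1+\alpha\beta}{2}\,\mathbb E\epsilon_t^2.
\]
Sum over $t<T$ and divide by $T\alpha(1-\beta)$.
\end{proof}

\bbb{Discussion:}
The variance assumption is printed in~\cite{cafe} without squares, as $\mathbb E_j\|\nabla f_j-\nabla f\|<\sigma$. The squares are needed. Take $f_j(\theta)=\sin\theta-\theta$ for $j<N$ and $f_N(\theta)=\sin\theta+(N-1)\theta$. The printed assumptions hold with $L=\sigma=2$ and $\sigma_0=3$. Set $\theta_0=0$, $\epsilon_t=0$, $N=2T$ and $\alpha=T^{-1/2}$. With probability at least $1/2$, index $N$ is never drawn and the iterates stay at $0$, where $f'=1$. The left side of the bound is thus at least $1/2$, while the right side tends to $0$ as $T\to\infty$.

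\section{Related Work}

\subsection{Sketching Algorithms}

\bbb{Hashed counters:}
Treating collisions with heavy items separately from the tail goes back at least to Charikar, Chen and Farach-Colton~\cite{ccf}. Cormode and Muthukrishnan~\cite{cm} used this division for Count-Min on Zipfian data, and Aamand, Indyk and Vakilian~\cite{aiv} studied the expected error of both sketches on such data. We take the division, the threshold $(c-1)\gamma$ and the base $3$ directly from~\cite{cafe}, which is the closest earlier work. CAFE also has a journal extension~\cite{cafeplus}, whose text we have not seen.

\bbb{Key-value summaries:}
Lemma~\ref{lem:ss} and the invariant behind it are due to Metwally, Agrawal and El Abbadi~\cite{ss}. Berinde et al.~\cite{bcis} treated weighted updates and proved error bounds in terms of the tail alone.

\subsection{Proof Techniques}

Grouping terms into blocks, as in~\eqref{eq:tail}, is an old device in the spirit of Cauchy's condensation test. Mathieu and de Rougemont~\cite{mr} also bound tails for Space-Saving from the way frequencies decay when ranks are dilated. Revealing independent choices in a convenient order is the principle of deferred decisions. Our contribution is to use these two devices in place of the analytic steps in the proof of~\eqref{eq:main}.

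\section{Conclusion}

The HotSketch guarantee follows from counting. The tail carries at most an $m^{1-z}$ fraction of the score, so it crowds few buckets. A hot feature is held if it avoids those buckets and at most $m-1$ other features. This proves the bound of~\cite{cafe} for every number of features and every $w\ge6$, which is exactly the range of $w$ in which it is true.

\end{document}
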